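# A Short Analysis of Online Non-Preemptive Scheduling with Speed Augmentation and Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucarelli, Thang, Srivastav and Trystram (ESA 2016) gave an online non-preemptive algorithm for total weighted flow-time on unrelated machines. For any $\epsilon_s>0$ and $\epsilon_r\in(0,1)$, it is $(1+\epsilon_s)$-speed $\frac{2(1+\epsilon_r)(1+\epsilon_s)}{\epsilon_r\epsilon_s}$-competitive and rejects at most an $\epsilon_r$-fraction of the total weight. We give a short, self-contained proof of this theorem, for the same algorithm, by double counting. It uses no linear program, fractional flow-time or reduction to preemptive scheduling. With the same speed and rejection budget, it gives the smaller ratio $1+\frac{2}{\epsilon_s}+\frac{1}{\epsilon_r\epsilon_s}$.

**Keywords and phrases** Online algorithms, Non-preemptive scheduling, Resource augmentation, Double counting

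## 1 Introduction

For many online scheduling problems, every algorithm performs badly in the worst case, so the competitive ratio says little about which one to use. Resource augmentation restores a meaningful comparison by giving the algorithm a small advantage. The algorithm may have faster machines, as proposed by Kalyanasundaram and Pruhs [7], or it may discard a few jobs, as proposed by Choudhury et al. [4].

This paper concerns the non-preemptive minimization of total weighted flow-time on unrelated machines. Lucarelli et al. [9] showed that no constant speed advantage makes a deterministic algorithm constant-competitive for this problem. Their main theorem [9, Theorem 5] states that a little extra speed together with a little rejection is enough. Our purpose is to prove that theorem by elementary means.

### 1.1 Forecasts and Approach

The algorithm of [9] computes a price for each arriving job $j$ on each machine, and sends $j$ to the cheapest one. The price consists of a term for $j$ alone and a term for each pending job $\ell$ that interferes with $j$. We pay for the price of the machine that the adversary uses for $j$.

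The *forecast* of a pending job is the time at which the algorithm would complete it if nothing more arrived. For each pair $(j,\ell)$, we compare the adversary's completion time of $j$ with the largest forecast that $\ell$ ever has. *The job with the later date pays for the pair.*

- The remaining work of the jobs for which $j$ pays fits on one machine of the algorithm, between the release of $j$ and its completion by the adversary.
- The jobs for which $\ell$ pays fit on one machine of the adversary, between the release of $\ell$ and its largest forecast.

Payments of the first kind total at most the adversary's cost. Since the adversary is slower, payments of the second kind total at most a $\frac1{1+\epsilon_s}$-fraction of the quantity we want to bound.

### 1.2 Our Contributions

We prove that, for all $\epsilon_s>0$ and $\epsilon_r\in(0,1)$, the algorithm of [9] is $(1+\epsilon_s)$-speed $\big(1+\frac2{\epsilon_s}+\frac1{\epsilon_r\epsilon_s}\big)$-competitive for total weighted flow-time, and rejects at most an $\epsilon_r$-fraction of the weight (Theorem 4). This implies Theorem 5 of [9], including its constant. The adversary may preempt and migrate jobs, and the algorithm pays for each rejected job up to its rejection. We do not treat the separate result of [9] on $\ell_k$-norms.

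The analysis in [9] builds a dual solution to a time-indexed linear program and checks its feasibility at every time, in four cases. To stop rejections from lowering the dual variables, it keeps departed jobs in auxiliary sets for periods determined by the history of rejections. Here, one comparison per pair of jobs replaces the program and the four cases. Taking the largest forecast replaces the bookkeeping of rejections.

### 1.3 Related Work

For the preemptive problem on unrelated machines, Chadha et al. [2] obtained a constant ratio with speed $1+\epsilon$. Anand et al. [1] proved the ratio $O(1/\epsilon)$ by dual fitting, for a rule that dispatches each job where it increases the cost least. Chen et al. [3] rederived this bound with a potential function.

For the non-preemptive problem, Gupta et al. [6] and Lucarelli et al. [8] later removed the extra speed. With considerably longer analyses, they obtain the ratio $O(1/\epsilon^3)$ while rejecting an $O(\epsilon)$-fraction of the weight.

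The closest earlier simplification that we know is also in [6]. The comment after their Lemma 4.3 observes that a simpler algorithm and analysis suffice when both speed and rejection are available. That argument treats a single machine by dual fitting for fractional flow-time, and keeps rejected jobs in an auxiliary schedule as preemptible jobs. The extension to unrelated machines in [6] invokes the theorems of [1, 2]. Our proof needs none of these steps.

Several ingredients below are not new. The algorithm, Lemma 3 and the way Lemma 2 pays for blocked jobs come from [9]; see also [6, Lemma 4.2]. Our largest forecast plays the role of the time at which a job is "definitively finished" in [9]. Reasoning about the schedule without further arrivals is standard [1, 2, 6], as is writing the delay between two jobs as a minimum (see, e.g., [5]). Inequality (3) is a counterpart of the dual constraints of [1, 9], needed at only one time per job. What we add is the use of the largest forecast and the direct count that it permits.

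## 2 Problem Definition and Notation

An instance consists of a set $\mathcal M$ of machines and a finite set $\mathcal J$ of jobs. Job $j$ is revealed at its release time $r_j$, together with its weight $w_j>0$ and its processing times $p_{ij}>0$, $i\in\mathcal M$. Its *density* on machine $i$ is $\delta_{ij}=w_j/p_{ij}$. At any instant, completions are handled first, and then arrivals one at a time.

The algorithm assigns each job to a machine on arrival and never moves it. Once started, a job runs until it is completed or rejected, and a rejected job never returns. Let $C_j$ be the time at which $j$ is completed or rejected, and let $\mathcal R$ be the set of rejected jobs. From its assignment until $C_j$, job $j$ is *pending*, and it is either *running* or *waiting*. We write $q_{ij}(t)$ for its remaining processing time at time $t$ on its machine $i$. The cost of the algorithm is
$$F=\sum_{j\in\mathcal J}w_j(C_j-r_j),$$
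which is at least the total weighted flow-time of the completed jobs.

Fix $\epsilon_s>0$ and $\epsilon_r\in(0,1)$, and put
$$s=1+\epsilon_s,\qquad c=1+1/\epsilon_r .$$
As in [9], the machines of the algorithm have speed $1$ and those of the adversary have speed $1/s$. The adversary must complete every job. It may preempt and migrate jobs, but may not run a job on two machines at once. Fix any such schedule, with completion times $C_j^*$ and cost $F^*=\sum_j w_j(C^*_j-r_j)$.

## 3 Scheduling to Minimize Total Weighted Flow-time

### 3.1 Algorithm and Forecasts

The algorithm $\mathcal A$ of [9] consists of three policies.

*Scheduling policy.* A free machine starts its waiting job of highest density, breaking ties in favor of the earliest arrival.

*Rejection policy.* Each job $k$ has a counter $v_k$, initially zero. If $j$ is dispatched to machine $i$ while $k$ is running there and $\delta_{ij}>\delta_{ik}$, then $w_j$ is added to $v_k$. If now $v_k>w_k/\epsilon_r$, job $k$ is rejected. Otherwise $k$ continues, and we say that $k$ *blocks* $j$.

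*Dispatching policy.* Consider machine $i$ just before $j$ is dispatched. Let $H_{ij}$ be the set of its pending jobs of density at least $\delta_{ij}$, and let $L_{ij}$ be the set of its waiting jobs of density less than $\delta_{ij}$. Job $j$ goes to a machine that minimizes the price
$$\lambda_{ij}=c\,w_jp_{ij}+w_j\sum_{\ell\in H_{ij}}q_{i\ell}(r_j)+p_{ij}\sum_{\ell\in L_{ij}}w_\ell. \tag{1}$$
We set $\lambda_j=\min_i\lambda_{ij}$.

Formula (1) combines the two cases of the definition in [9, Section 3.2]. There, $j$ is counted as a member of the queue, which gives the term $w_jp_{ij}$ that we include in $c\,w_jp_{ij}$.

For $\ell\in H_{ij}$ we have $w_jq_{i\ell}(r_j)\le w_jp_{i\ell}\le w_\ell p_{ij}$. For $\ell\in L_{ij}$ we have $w_\ell p_{ij}<w_jp_{i\ell}=w_jq_{i\ell}(r_j)$. Therefore
$$\lambda_{ij}=c\,w_jp_{ij}+\sum_{\ell\in H_{ij}\cup L_{ij}}\min\{w_jq_{i\ell}(r_j),\;w_\ell p_{ij}\}. \tag{2}$$

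We regard the arrival of a job, its dispatching and any rejection it causes as a single step. Between steps, the *forecast* of a pending job is the time at which $\mathcal A$ would complete it if no further job arrived. Forecasts change only at arrivals. Let $\hat C_j$ be the largest forecast that $j$ ever has, and let
$$\hat F=\sum_{j\in\mathcal J}w_j(\hat C_j-r_j).$$
The last forecast of $j$ equals $C_j$ if $j$ is completed, and is at least $C_j$ if $j$ is rejected. Hence $F\le\hat F$.

### 3.2 Analysis

We begin with the double counting argument.

▶ **Lemma 1.** $\displaystyle\sum_{j\in\mathcal J}\lambda_j\le\Big(1+\frac cs\Big)F^*+\frac1s\hat F$.

**Proof.** Fix a job $j$ and a machine $i$, and let
$$B_{ij}=\{\ell\in H_{ij}\cup L_{ij}:\hat C_\ell>C_j^*\}.$$
Just before $j$ arrives, all other jobs of $H_{ij}\cup L_{ij}$ have forecast at most $C_j^*$. Without further arrivals, machine $i$ would execute all their remaining work within $[r_j,C_j^*]$, so their values $q_{i\ell}(r_j)$ sum to at most $C_j^*-r_j$. In (2), bound the minimum by its first argument for these jobs and by its second argument for the jobs of $B_{ij}$. This gives
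$$\lambda_j\le\lambda_{ij}\le c\,w_jp_{ij}+w_j(C_j^*-r_j)+p_{ij}\sum_{\ell\in B_{ij}}w_\ell. \tag{3}$$

Let $x_{ij}$ be the fraction of $j$ that the adversary executes on $i$, which is $0$ or $1$ unless $j$ migrates. Then $\sum_ix_{ij}=1$, and $j$ occupies the adversary's machine $i$ for $s\,x_{ij}p_{ij}$ time units within $[r_j,C_j^*]$. In particular, $\sum_i x_{ij}p_{ij}\le(C_j^*-r_j)/s$. Multiplying (3) by $x_{ij}$ and summing over $i$ and $j$, we obtain
$$\sum_j\lambda_j\le\frac csF^*+F^*+\sum_{\ell\in\mathcal J}w_\ell\sum_{(i,j):\,\ell\in B_{ij}}x_{ij}p_{ij}.$$

Now fix $\ell$. If $\ell\in B_{ij}$, then $i$ is the machine to which $\mathcal A$ sent $\ell$, and $[r_j,C_j^*]\subseteq[r_\ell,\hat C_\ell]$. The inner sum thus counts work that the adversary executes on one machine during $[r_\ell,\hat C_\ell]$. It is at most $(\hat C_\ell-r_\ell)/s$, and the lemma follows. ◀

Next, the prices cover the largest forecasts.

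▶ **Lemma 2.** $\displaystyle\hat F\le\sum_{j\in\mathcal J}\lambda_j$.

**Proof.** The largest forecast of a job is at most its first forecast plus all later increases. We add up these quantities arrival by arrival.

Suppose $j$ is dispatched to $i$. Put $b_j=p_{ik}$ if some job $k$ blocks $j$, and $b_j=0$ otherwise. The jobs ahead of $j$ are those of $H_{ij}$ and the job that blocks $j$, if any. So the first forecast of $j$ exceeds $r_j$ by at most
$$p_{ij}+\sum_{\ell\in H_{ij}}q_{i\ell}(r_j)+b_j.$$
The earlier jobs keep their relative order, and a rejection only removes work. Hence the forecasts of the jobs in $L_{ij}$ increase by at most $p_{ij}$, and no other forecast increases. By (1), the weighted contribution of this arrival is at most
$$\lambda_j-\frac{w_jp_{ij}}{\epsilon_r}+w_jb_j.$$
By the rejection policy, the jobs blocked by a job $k$ on machine $i$ have total weight at most $w_k/\epsilon_r$. Their terms $w_jb_j$ therefore sum to at most $w_kp_{ik}/\epsilon_r$, which is the amount subtracted at the arrival of $k$. Summing over all arrivals proves the lemma. ◀

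▶ **Lemma 3.** $\displaystyle\sum_{k\in\mathcal R}w_k\le\epsilon_r\sum_{j\in\mathcal J}w_j$.

**Proof.** Every rejected job $k$ satisfies $w_k<\epsilon_rv_k$, and the weight of each job is added to at most one counter. ◀

▶ **Theorem 4.** *Let $\epsilon_s>0$ and $\epsilon_r\in(0,1)$. Algorithm $\mathcal A$ rejects jobs of total weight at most $\epsilon_r\sum_jw_j$. Against any schedule that completes all jobs on machines slower by a factor $1+\epsilon_s$, it satisfies*
$$F\le\Big(1+\frac2{\epsilon_s}+\frac1{\epsilon_r\epsilon_s}\Big)F^*\le\frac{2(1+\epsilon_r)(1+\epsilon_s)}{\epsilon_r\epsilon_s}\,F^*.$$

**Proof.** Lemma 3 bounds the rejected weight. Lemmas 1 and 2 give $s\hat F\le(s+c)F^*+\hat F$. Since $s-1=\epsilon_s$ and $s,c>1$,
$$F\le\hat F\le\frac{s+c}{\epsilon_s}F^*\le\frac{2sc}{\epsilon_s}F^*.$$
Substituting the values of $s$ and $c$ gives the two stated ratios. ◀

## 4 Conclusion

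The guarantee of [9] for weighted flow-time follows from charging each pair of jobs to the one with the later date. Rejections cause no difficulty in this argument, because they can only lower forecasts and the analysis uses the largest one. It would be interesting to know whether a similar count handles $\ell_k$-norms of flow-time, or the algorithms of [6, 8] that use no extra speed.
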